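# BEST-CASE AND HIGH-ACCURACY WORST-CASE COMPLEXITY OF A FULL NESTEROV–TODD STEP INFEASIBLE ALGORITHM FOR SYMMETRIC OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

The infeasible interior-point algorithm of Kheirfam and Mahdavi-Amiri takes about $6.04\,rL$ main iterations, where $r$ is the rank of the cone and $L$ is the logarithm of the required error reduction. We allow it arbitrary barrier updates that pass its proximity test. Suppose that $r$ is large, and that the starting point $\xi e$ satisfies $x^*+s^*\preceq\omega\xi e$ for a complementary optimal pair and a fixed $\omega<2$; the usual assumption is $\omega=1$. Then every run, on every such problem, takes at least $(\sqrt{r/2}-O(1))L-O(1)$ main iterations. The leading constant is sharp, and the bound fails for $\omega>2$. Conversely, a simple rule takes at most $(\gamma+o(1))\sqrt r\,L$ main iterations, plus a term depending only on the cone, as $r$ grows and the centering threshold tends to zero. The optimal constant is $\gamma=0.769\ldots$ for the orthant and $\gamma=1$ for every other symmetric cone.

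*Keywords:* infeasible interior-point methods, symmetric cone optimization, Euclidean Jordan algebra, lower bounds

*Classification:* 90C51, 90C60

## 1. INTRODUCTION

Infeasible interior-point methods (IIPMs) with full Newton steps were introduced by Roos [13] for linear optimization (LO). Mansouri and Roos [10] simplified his feasibility step, and Gu et al. [6] extended his method to symmetric cone optimization (SCO). Kheirfam and Mahdavi-Amiri [8] used the simplified step, $d_x^f+d_s^f=0$, for SCO. With the update $\theta=1/(6.04r)$ they obtained an $O(rL)$ bound, where $r$ is the rank and $L$ is the logarithm of the required error reduction. The bounds remain linear in the rank in later variants that omit centering [14], use the largest possible update [7], or transform the direction [9]. Gu and Roos [5] disproved a conjecture of [13] that would have given $O(\sqrt r L)$, an order attained by homogeneous models [12]. Their example concerns a condition number in the analysis, rather than the iteration count under varying updates.

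Known lower bounds are mainly of two kinds. Todd and Ye [15] and Deza et al. [3] construct particular hard problems. The Riemannian distance estimates of Nesterov and Todd [11] give a bound of order $\sqrt r L$ on every strictly feasible problem, but only for primal-dual methods whose steps are short in the local norm. The proximity test of [8] does not by itself make a step short: in Example 3.12, one step passes the test and reaches any prescribed high accuracy.

We determine how far the bound of [8] can be improved by choosing the updates freely, subject to this test. Assume that $r$ is large and that $x^*+s^*\preceq\omega\xi e$ with $\omega<2$. Our first result is that there are no easy problems: every run takes at least $(\sqrt{r/2}-O(1))L-O(1)$ main iterations. Neither the leading constant nor the threshold $2$ can be improved. The bound applies even to problems that the step of [6] solves in one iteration. Our second result identifies the worst case at high accuracy. For large rank and accurate centering, it is asymptotically $\sqrt{(3+\sqrt3)r/8}\,L$ on the orthant and $\sqrt r\,L$ on every other symmetric cone. In this regime all problems are therefore equally hard up to a factor $\sqrt2$, and all LO problems up to $9\%$. The upper bounds contain an additive constant that depends only on the cone and that we do not estimate. They use the semialgebraic nature of the central path, as does the work of Basu and Mohammad-Nezhad [1] on its convergence rate.

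Section 2 collects the algebraic tools and describes the algorithm. Section 3 analyzes the feasibility step, constructs the extremal problems and derives the iteration bounds. Section 4 concludes.

## 2. PRELIMINARIES

### 2.1. Euclidean Jordan algebra

The following facts can be found in [4]. Let $V$ be a Euclidean Jordan algebra of rank $r$, with identity $e$, cone of squares $\mathcal K$ and inner product $\langle x,s\rangle=\operatorname{tr}(x\circ s)$. The cone is self-dual, and $\preceq$ denotes its order. Every $x$ has a spectral decomposition $\sum_i\lambda_i(x)c_i$ in a Jordan frame. We write $\|x\|$ for the Frobenius norm and $\|x\|_\infty=\max_i|\lambda_i(x)|$.

Let $P$ be the quadratic representation and let $x\succ0$. The operator $P(x)$ is positive definite and maps $\mathcal K$ onto itself. Its eigenvalues are among the products $\lambda_i(x)\lambda_j(x)$. Moreover,
$$P(P(x)a)=P(x)P(a)P(x),\qquad (P(x)a)^{-1}=P(x^{-1})a^{-1},$$
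the latter for invertible $a$. If $a$ and $a'$ share a Jordan frame, then $P(a)P(a')=P(a\circ a')$. Inversion reverses the order on $\operatorname{int}\mathcal K$ and has derivative $-P(x^{-1})$. The local norm at $x$ is $\|a\|_x=\|P(x^{-1/2})a\|$.

If $\mathcal K$ is not the orthant, then the Peirce decomposition provides a Jordan frame and an element $k$ with
$$c_1\circ k=c_2\circ k=k/2,\qquad c_i\circ k=0\ \ (i>2),\qquad k^2=c_1+c_2. \tag{1}$$
The elements $c_1,c_2,k$ span a copy of the symmetric $2\times2$ matrices.

**Lemma 2.1.** Let $x,x'\succ0$ and $a\in V$.

(i) If $x'\preceq tx$, then $\|a\|_x\le t\|a\|_{x'}$.

(ii) We have $x\succeq 2a-P(a)x^{-1}$.

(iii) If $-x\preceq a\preceq x$, then $\|a\|\le\|x\|$.

*Proof.* For $H=P(x^{-1/2})P(x'^{1/2})$, the operator $HH^T=P(P(x^{-1/2})x')$ has norm at most $t^2$. This gives (i). For (ii), apply $P(x^{1/2})$ to $(e-P(x^{-1/2})a)^2\succeq0$. For (iii), use $\langle x-a,x+a\rangle\ge0$. □

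We also need a standard consequence of quantifier elimination and cylindrical decomposition.

**Lemma 2.2.** (Chapter 2 in [2]) Let $S\subseteq\mathbb R^n\times\mathbb R$ be defined by a first-order formula in polynomial equations and inequalities. Then the fibers $\{\nu:(a,\nu)\in S\}$ are finite unions of points and intervals, whose number is bounded independently of $a$.

### 2.2. Problem background

Consider the problems
$$\min\{\langle c,x\rangle: Ax=b,\ x\in\mathcal K\},\qquad \max\{b^Ty: A^Ty+s=c,\ s\in\mathcal K\},$$
where $A$ is surjective. We suppress $y$, which is determined by $s$. The algorithm starts at $x=s=\xi e$, $y=0$, with residuals $r_p^0$ and $r_d^0$. We fix $\omega\in[1,2)$ and assume that some optimal pair satisfies
$$\langle x^*,s^*\rangle=0,\qquad x^*+s^*\preceq\omega\xi e. \tag{2}$$
In [6, 8] one has $\omega=1$. For an accuracy $\epsilon$, put
$$L=\log\frac{\max\{r\xi^2,\|r_p^0\|,\|r_d^0\|\}}{\epsilon}>0 .$$
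Once $L$ is fixed, we may divide $b$ and $c$ by $\xi$ and assume that $\xi=1$.

Let $\mathcal N=\ker A$. A pair $z=(x,s)$ *has level* $\nu\in(0,1]$ if its residuals are $\nu r_p^0$ and $\nu r_d^0$, that is,
$$x-x^*-\nu(e-x^*)\in\mathcal N,\qquad s-s^*-\nu(e-s^*)\in\mathcal N^\perp. \tag{3}$$
The pair $(1-\nu)(x^*,s^*)+\nu(e,e)$ is interior and has level $\nu$. Hence, for each $\mu>0$, a unique interior pair of level $\nu$ satisfies $x\circ s=\mu e$. The algorithm keeps $\mu=\nu$. We call the corresponding pair the *center* $z(\nu)=(x(\nu),s(\nu))$.

Let $z$ be an interior pair of level $\nu$. Its Nesterov–Todd (NT) scaling point $w$ is defined by $P(w)s=x$. With $G=\nu^{-1/2}P(w^{-1/2})$, the *scaling at $z$* is the map
$$(x',s')\mapsto(Gx',\nu^{-1}G^{-1}s').$$
It sends $z$ to a pair $(v,v)$, and it sends $\mathcal N,\mathcal N^\perp$ to orthogonal complements. It preserves the order and the local norms, and it divides $\langle x',s'\rangle$ by $\nu$. The proximity $\delta=\delta(z)$ is given by
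$$4\delta^2=\|v-v^{-1}\|^2=\nu^{-1}\langle x-\nu s^{-1},\,s-\nu x^{-1}\rangle. \tag{4}$$
We call $z$ *proximal* if $\delta\le1/\sqrt2$. In that case
$$\tfrac14<2-\sqrt3\le\lambda_i(v)^2<4,\qquad \|v^{\pm1}-e\|\le2\delta\le\sqrt2,\qquad \big|\|v\|^2-r\big|\le\sqrt{2r}+2. \tag{5}$$
These follow, respectively, from $\lambda_i^2+\lambda_i^{-2}\le4$, from $|t-1|\le|t-t^{-1}|$, and from $\|v\|^2-r=\langle v,v-v^{-1}\rangle$.

The feasibility step of [8], with parameter $\theta\in(0,1)$, leads to the unique pair $z^f=(x+\Delta x,s+\Delta s)$ of level $\nu^+=(1-\theta)\nu$ with
$$\Delta x+P(w)\Delta s=0 .$$
After scaling at $z$, the step is $(d_x^f,d_s^f)=(d,-d)$ and $z^f$ is $(v+d,v-d)$. We call $\theta$ *admissible* if $z^f$ is interior and proximal at level $\nu^+$. This is the condition that the analysis in [8] is designed to secure, for the following reason.

**Lemma 2.3.** ([6]; Lemma 2.11 in [8]) A full NT centering step from a proximal pair $z$ gives an interior pair of the same level, with $\|v\|^2=r$ and proximity at most $\delta(z)^2$.

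---

**Algorithm 1:** The algorithm of [8] with free updates

**Input:** $L>0$ and a threshold $0<\tau\le1/\sqrt2$.

1. Set $z:=(e,e)$ and $\nu:=1$.
2. While $\log(1/\nu)<L$, perform a *main iteration*:
   - choose an admissible $\theta$;
   - set $z:=z^f$ and $\nu:=(1-\theta)\nu$;
   - take finitely many centering steps, possibly none, ending with $\delta(z)\le\tau$.

---

A *run* is any execution of Algorithm 1. Its choices may use complete knowledge of the problem and its solutions.

From now on, constants in $O(\cdot)$ depend only on $\omega$. We assume $r\ge r_0$, where $r_0$ is sufficiently large in terms of $\omega$.

**Lemma 2.4.** Let $z$ be proximal of level $\nu$. The scaling at $z$ sends $z(\nu)$ to a pair $(q,q^{-1})$ with $\|q^{\pm1}-e\|\le7\delta(z)$. In particular, $\|x(\nu)-x\|_x$ and $\|s(\nu)-s\|_s$ are $O(\delta(z))$.

*Proof.* The image has this form because $s(\nu)=\nu x(\nu)^{-1}$. By (3), $\langle v-q,v-q^{-1}\rangle=0$, which can be written as
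$$\langle v,q+q^{-1}-2e\rangle=\|v-e\|^2 .$$
By (5), the eigenvalues of $q$ satisfy $\sum_i(\lambda_i-1)^2/\lambda_i\le8\delta^2\le4$. Thus they lie in $[1/6,6]$, and $\|q^{\pm1}-e\|^2\le48\delta^2$. The last assertion follows from (5) and Lemma 2.1(i). □

## 3. ANALYSIS OF THE FEASIBILITY STEP

### 3.1. Effect of the step on the duality gap

The feasibility step lowers the gap by $\nu\|d\|^2$, whereas the update lowers its target value by $\nu\theta r$. A large update can be admissible only if these quantities nearly agree. We show that (2) prevents this.

For a pair of level $\nu$, define
$$U(z)=\operatorname{tr}(x^*+s^*)+\nu^{-1}\langle x-x^*,s-s^*\rangle .$$
The next identity is a two-point form of the orthogonality relation used in [13, 6] to bound the iterates.

**Lemma 3.1.** If $z$ and $z'$ have levels $\nu$ and $\nu'$, then
$$\langle x-x',s-s'\rangle=(\nu-\nu')\big(U(z)-U(z')\big). \tag{6}$$

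*Proof.* Put $X=(x-x^*)/\nu$, $S=(s-s^*)/\nu$ and $Q=\langle X,S\rangle$, and define $X',S',Q'$ likewise. By (3), $\langle X-X',S-S'\rangle=0$. Hence
$$\langle\nu X-\nu'X',\nu S-\nu'S'\rangle=\nu^2Q+\nu'^2Q'-\nu\nu'(Q+Q')=(\nu-\nu')(\nu Q-\nu'Q').\qquad\square$$

Since $U(e,e)=r$, taking $z'=(e,e)$ gives
$$\operatorname{tr}(x+s)=\langle x,s\rangle+\nu r+(1-\nu)U(z). \tag{7}$$

Let $z$ be proximal, with $w=\sum_iw_ic_i$, and put
$$U=U(z),\qquad v_i=\langle v,c_i\rangle,\qquad a_i=\sqrt\nu\max\{w_i,w_i^{-1}\},\qquad M=\sum_ia_iv_i .$$
By (5), $v_i\in[1/2,2]$ and $\sum_i|v_i-1|\le\sqrt{2r}$. We have $\operatorname{tr}(x+s)=\sum_i(a_i+\nu/a_i)v_i$ and $\langle x,s\rangle=\nu\|v\|^2$. So (7) takes the two equivalent forms
$$(1-\nu)U=\sum_i\Big(a_i+\frac\nu{a_i}-2\nu\Big)v_i-\nu\|v-e\|^2, \tag{8}$$
$$(1-\nu)(U-M)=\nu\sum_i\frac{(a_i-1)^2}{a_i}v_i-\nu\|v-e\|^2. \tag{9}$$
Set
$$\alpha=\frac2{4-\omega}\in\Big[\frac23,1\Big).$$

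**Lemma 3.2.** Let $z$ be proximal of level $\nu$.

(i) If $1-\nu\le r^{-3/4}$, then $U=r+O(r^{3/4})$.

(ii) If $1-\nu>r^{-3/4}$, then $M\le U+2r^{3/4}$.

(iii) In both cases, $U\le2\alpha r+O(r^{3/4})$.

*Proof.* By the definition of $U$,
$$U=\|v\|^2+\langle x^*,e-s/\nu\rangle+\langle s^*,e-x/\nu\rangle. \tag{10}$$
In particular, $U\le\|v\|^2+2r$. Note also that $\|x^*\|,\|s^*\|\le2\sqrt r$.

(i) Equation (9) gives $\sum_i(a_i-1)^2/a_i=O(r^{1/4})$. Hence $\max_i a_i=O(r^{1/4})$ and $\sum_i(a_i-1)^2=O(r^{1/2})$. Since $a_i\ge\sqrt\nu\ge1/2$, also $\sum_i(\nu/a_i-1)^2=O(r^{1/2})$. Therefore $\|\sqrt\nu\,w^{\pm1}-e\|=O(r^{1/4})$. Moreover,
$$\|x-\sqrt\nu\,w\|=\|\sqrt\nu P(w^{1/2})(v-e)\|\le\sqrt2\max_ia_i,$$
and the same bound holds for $\|s-\sqrt\nu\,w^{-1}\|$. Thus $e-x/\nu$ and $e-s/\nu$ have norm $O(r^{1/4})$. Now apply (10) and (5).

(ii) This is immediate from (9) and (5).

(iii) By (i), we may assume that (ii) applies. Put
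$$\hat x=\sqrt\nu\,w=\sum_i\hat x_ic_i,\qquad a=\sum_i\min\{1,\hat x_i^{-1}\}c_i .$$
As $\nu s^{-1}=P(\hat x^{1/2})v^{-1}$, Lemma 2.1(ii) applied to $s/\nu$ gives
$$e-s/\nu\preceq\big(e-2a+a^2\circ\hat x\big)+P(a\circ\hat x^{1/2})(v^{-1}-e).$$
The first term has eigenvalues at most $(1-1/\hat x_i)_+$. The second has norm at most $\sqrt2$, because $0\preceq a\circ\hat x^{1/2}\preceq e$. Hence
$$\langle x^*,e-s/\nu\rangle\le\omega\sum_i(1-1/\hat x_i)_++O(\sqrt r).$$
The last term of (10) has the same bound with $\nu/\hat x_i$ in place of $\hat x_i$. At most one of these two numbers exceeds $1$, and the larger one is $a_i$. Therefore
$$U\le r+\omega\sum_i(1-1/a_i)_++O(\sqrt r).$$
Since $1/a_i+a_iv_i/4\ge\sqrt{v_i}\ge1-|v_i-1|$, the sum is at most $M/4+\sqrt{2r}$. By (ii), $U\le r+\omega U/4+O(r^{3/4})$, as required. □

**Lemma 3.3.** An admissible step from a proximal pair satisfies
$$E:=\|d\|^2/\theta\le\alpha r+O(r^{3/4}).$$

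*Proof.* We have $\langle\Delta x,\Delta s\rangle=-\nu\|d\|^2$ and $\langle x^f,s^f\rangle=\langle x,s\rangle-\theta\nu E$. By (6) and Lemma 3.2(iii),
$$U+E=U(z^f)\le2\alpha r+O(r^{3/4}). \tag{11}$$
Let $C_1$ be a large constant. If $U\ge r-C_1r^{3/4}$, the claim follows from (11), since $2\alpha-1\le\alpha$.

Suppose that $U<r-C_1r^{3/4}$. Then $1-\nu>r^{-3/4}$ by Lemma 3.2(i). Subtracting (7) for $z$ from (7) for $z^f$ gives
$$(1-\nu)E+\theta\nu(U-r)=\operatorname{tr}(\Delta x+\Delta s)=\sqrt\nu\,\langle w-w^{-1},d\rangle .$$
Since $v\pm d\succ0$, we have $|\langle d,c_i\rangle|<v_i$. By (8), the right-hand side is therefore at most
$$\sum_i\Big(a_i-\frac\nu{a_i}\Big)v_i=(1-\nu)U+\nu\|v-e\|^2+2\nu\sum_i\Big(1-\frac1{a_i}\Big)v_i .$$
As $1-1/a_i\le a_i-1$, the last sum is at most $M-\sum_iv_i\le U-r+O(r^{3/4})$. Consequently,
$$(1-\nu)(E-U)\le\nu\big[(2-\theta)(U-r)+O(r^{3/4})\big].$$
The implied constant does not involve $C_1$, so the bracket is negative if $C_1$ is large enough. Thus $E\le U$, and (11) gives $2E\le2\alpha r+O(r^{3/4})$. □

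**Corollary 3.4.** There is a constant $B\ge2$, depending only on $\omega$, such that every main iteration of every run satisfies
$$\theta\le B/\sqrt r,\qquad r\theta\le\sqrt{2r}+2+\|d\|^2. \tag{12}$$

*Proof.* Let $v^f$ be the $v$-vector of $z^f$ at level $\nu^+$. The formula for $\langle x^f,s^f\rangle$ gives
$$(1-\theta)(\|v^f\|^2-r)=\|v\|^2-r+\theta(r-E).$$
For $r\ge r_0$, Lemma 3.3 gives $r-E\ge(1-\alpha)r/2$. Together with Lemma 2.3, this shows by induction that $\|v\|^2\ge r$ throughout the run. Applying (5) to $v^f$, we obtain $\theta(r-E)\le\sqrt{2r}+2$. Both inequalities follow. □

### 3.2. An amortized bound for $\|d\|$

Corollary 3.4 already gives a lower bound of order $\sqrt rL$. For the sharp constant, we show that $\|d\|^2$ is bounded on average.

Put $\bar U(\nu)=U(z(\nu))$. At a center we have $\operatorname{tr}(x+s)\ge2r\sqrt\nu$, so (7) and (10) give
$$0\le\bar U(\nu)\le3r,\qquad \operatorname{tr}(x(\nu)+s(\nu))\le3r. \tag{13}$$

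**Lemma 3.5.** In a run with $N$ main iterations, the feasibility steps satisfy $\sum_{j=1}^N\|d_j\|^2=O(N+\sqrt r)$.

*Proof.* Fix an iteration and put $J=\bar U(\nu^+)-\bar U(\nu)$. With $a=P(x(\nu)^{-1/2})x(\nu^+)$, equation (6) gives
$$\theta\nu J=\operatorname{tr}(\nu a+\nu^+a^{-1})-r(\nu+\nu^+)\ge-r\big(\sqrt\nu-\sqrt{\nu^+}\big)^2\ge-r\nu\theta^2 .$$
Thus $J+r\theta\ge0$.

Next, write
$$z(\nu^+)-z(\nu)=(z^f-z)+\big[(z(\nu^+)-z^f)+(z-z(\nu))\big].$$
Let $(k_x,k_s)$ be the image of the bracket under the scaling at $z$. By (3), $\langle k_x,k_s\rangle=0$. We have $v\preceq2e$ and $v\pm d\preceq2v\preceq4e$. So Lemma 2.4, applied to $z$ and $z^f$, and Lemma 2.1(i) give $\|k_x\|+\|k_s\|\le C_2$ for an absolute constant $C_2$. By (6) again,
$$\theta J=-\langle d+k_x,-d+k_s\rangle\ge\|d\|^2-C_2\|d\|.$$
Hence either $\|d\|\le2C_2$ or $\|d\|^2\le2\theta J$. In both cases,
$$\|d\|^2\le4C_2^2+\frac{2B}{\sqrt r}(J+r\theta).$$
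Sum over the run. The terms $J$ telescope to at most $3r$, and each $r\theta$ is at most $B\sqrt r$. □

### 3.3. The feasibility direction on the central path

Scale at the center $z(\nu)$. Then $G=P(x(\nu)^{-1/2})$ and $v=e$. Let $\Pi$ be the orthogonal projection onto $G\mathcal N$. As in Section 3.2 of [8], the feasibility step from the center is $d=-\theta u$, where
$$u=u(\nu)=(I-\Pi)\,\nu G(e-x^*)-\Pi\,G^{-1}(e-s^*). \tag{14}$$
Both $e-x^*$ and $e-s^*$ lie between $-e$ and $e$. So Lemma 2.1(iii) and (13) give
$$\|u\|\le\|s(\nu)\|+\|x(\nu)\|\le3r. \tag{15}$$
At most levels $u$ is much smaller. To see this, put
$$g=2\Pi e-e,\qquad h=g+2u,\qquad p=g+u,\qquad \phi=\operatorname{tr}u ,$$
and note that $\|g\|^2=r$. A dot denotes $\nu\,\frac{d}{d\nu}$.

**Lemma 3.6.** For $0<\nu<1$, the scaled image of $\dot z(\nu)$ is $\frac12(e+h,e-h)$, and
$$\|u\|^2+\|p\|^2=r-2\dot{\bar U},\qquad \operatorname{tr}u^3-\langle u,p^2\rangle=\phi-2\dot\phi. \tag{16}$$

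*Proof.* By the implicit function theorem, the interior solution of (3) and $x\circ s=\mu e$ is smooth in $(\nu,\mu)$. Put $\partial_1=\nu\,\partial/\partial\nu$, $\partial_2=\mu\,\partial/\partial\mu$ and $D=\partial_1+\partial_2$. Along $\mu=\nu$, the operator $D$ is the dot.

Freeze the scaling at the center under consideration. The scaled solution then has Jordan product equal to a constant times $\mu e$. Differentiating this equation and (3), we find that $\partial_1z$ and $\partial_2z$ have the scaled images $(u,-u)$ and $(\Pi e,e-\Pi e)$. Their sum is $\frac12(e+h,e-h)$.

Letting $\nu'\to\nu$ in (6) gives $\langle\dot x,\dot s\rangle=\nu\dot{\bar U}$, that is, $r-\|h\|^2=4\dot{\bar U}$. Since $\|u\|^2+\|p\|^2=\frac12(\|g\|^2+\|h\|^2)$, the first identity follows.

Let $(X,S)$ be the scaled image of $D\partial_1z$. By (3), $X-u\in G\mathcal N$ and $S+u\perp G\mathcal N$. Applying $D\partial_1$ to the product equation gives
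$$X+S=\tfrac12(e+h)\circ u-\tfrac12(e-h)\circ u=h\circ u.$$
Hence $X=u+\Pi(h\circ u)$. As $\phi=\langle x^{-1},\partial_1x\rangle$ and $\Pi e=\frac12(e+g)$, we get
$$\dot\phi=\operatorname{tr}X-\tfrac12\langle e+h,u\rangle=\tfrac12\phi+\tfrac12\langle g\circ h,u\rangle .$$
Finally, $g\circ h=p^2-u^2$. □

Call a level $\nu<1$ *regular* if $|\dot{\bar U}|\le1$ and $|\dot\phi|\le1$. When $\mathcal K$ is the orthant, we require in addition that $\|h\|_\infty\le2$.

**Lemma 3.7.** At a regular level,
$$\|u\|^2\le r+2,\qquad \|u\|_\infty^2\le r/2+O(\sqrt r). \tag{17}$$
The values $\log(1/\nu)$ of the other levels form finitely many points and intervals. Their number and total length are bounded in terms of $\mathcal K$ alone.

*Proof.* By (16), $\|u\|^2+\|p\|^2\le r+2$, and so $|\phi|\le r+1$. With $\lambda=\|u\|_\infty$, we have
$$|\operatorname{tr}u^3|\ge\lambda^3-\lambda(\|u\|^2-\lambda^2),\qquad |\langle u,p^2\rangle|\le\lambda\|p\|^2 .$$
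The second identity in (16) now gives $\lambda(2\lambda^2-r-2)\le r+3$. This proves (17).

Consider the sets $\{\pm\dot{\bar U}>1\}$ and $\{\pm\dot\phi>1\}$ and, for the orthant, the sets $\{\pm h_i>2\}$. The center, the projection $\Pi$ and their derivatives are first-order definable from $\nu$ and the data $(A,x^*,s^*)$, and $A$ has at most $\dim V$ rows. By Lemma 2.2, the number of components of each set is bounded in terms of $\mathcal K$. It remains to bound the logarithmic length of one component.

For $\bar U$ this length is at most $3r$, by (13). For $\phi$ it is at most $6r^{3/2}$, by (15). If $h_i>2$ on $[\nu',\nu]$, then $\dot s_i/s_i<-1/2$ there. By (6) and (13),
$$\sqrt{\nu/\nu'}\le\frac{s_i(\nu')}{s_i(\nu)}\le\frac{\langle x(\nu),s(\nu')\rangle+\langle x(\nu'),s(\nu)\rangle}{\nu}\le5r .$$
The case $h_i<-2$ is the same with $x$ and $s$ interchanged. □

### 3.4. Proximity after the step

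Put
$$\eta=\tau+r^{-1/2},\qquad f(t)=\frac{t^4}{1-t^2}.$$
Below, $\tau_0>0$ is sufficiently small in terms of $\omega$.

**Lemma 3.8.** Let $z$ have level $\nu$ and $\delta(z)\le\tau\le\tau_0$. Let $u=u(\nu)$, and suppose that $\theta\sqrt r\le B$ and $\theta\|u\|\le B$.

(i) If $\theta\|u\|_\infty\le0.9$, then $z^f$ is interior and
$$4\delta(z^f)^2=r\theta^2+\sum_if(\theta\lambda_i(u))+O(\eta). \tag{18}$$

(ii) If $\theta$ is admissible, then $\theta\|u\|_\infty\le0.9$.

*Proof.* Let $\bar z^f$ be the result of the feasibility step from the center $z(\nu)$, with the same $\theta$. Scale at $z$. The center becomes $(q,q^{-1})$, and its step becomes a pair $(a,a')$ with
$$a+P(q)a'=0,\qquad \|a\|_q=\|a'\|_{q^{-1}}=\theta\|u\|.$$
By (3), $a-d$ and $a'+d$ are orthogonal. Lemma 2.4 therefore gives
$$\|a-d\|^2+\|a'+d\|^2=\|(I-P(q))a'\|^2=O(\tau^2).$$
Thus the scaled images of $z^f$ and $\bar z^f$ both lie within $O(\tau)$ of $(e+d,e-d)$. Also, $\theta\|u\|_\infty$ is the least $t$ with $-tq\preceq a\preceq tq$, so
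$$\theta\|u\|_\infty=\|d\|_\infty+O(\tau). \tag{19}$$

(i) For small $\tau_0$, all components of these three pairs are $\succeq e/20$. On that set, inversion is Lipschitz with an absolute constant. Evaluate the last expression in (4) in the scaled variables, where $\nu^+$ becomes $1-\theta$. At $(e+d,e-d)$, its two factors are $(\theta e-d^2)\circ(e\mp d)^{-1}$, and they have norm $O(1)$. It follows that $\delta(z^f)^2=\delta(\bar z^f)^2+O(\tau)$.

Under the scaling at the center, $\bar z^f$ is $(e-\theta u,e+\theta u)$. With $t_i=\theta\lambda_i(u)$, we obtain
$$4\delta(\bar z^f)^2=\sum_i\frac{(\theta-t_i^2)^2}{(1-\theta)(1-t_i^2)}=r\theta^2+\sum_if(t_i)+O(\theta),$$
because $t_i^2\le0.81$ and $\sum_it_i^2\le B^2$.

(ii) By (5) for $z^f$, we have $v+d\succeq(2-\sqrt3)(1-\theta)(v-d)^{-1}$. This remains true when $v$ is replaced by the larger element $(1+2\tau)e$. Hence
$$\|d\|_\infty^2\le(1+2\tau)^2-(2-\sqrt3)(1-\theta)=\sqrt3-1+O(\eta).$$
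Since $\sqrt3-1<0.81$, the claim follows from (19). □

### 3.5. Extremal problems

A problem is specified by $\mathcal N$, $x^*$ and $s^*$: take $A$ with kernel $\mathcal N$, and set $b=Ax^*$ and $c=s^*$. The first three examples satisfy (2) with $\omega=1$.

**Example 3.9.** Let $\mathcal N=\{0\}$, $x^*=0$ and $s^*=e$. Then $z(\nu)=(\nu e,e)$, and (14) gives $u=e$ at every level.

**Example 3.10.** Let $a=e-\sqrt r\,c_1$, and consider
$$\min\{\operatorname{tr}x:\ \langle a,x\rangle=0,\ x\in\mathcal K\}.$$
Here $x^*=0$ and $s^*=e$, and again $z(\nu)=(\nu e,e)$. By (14), $u$ is the projection of $e$ onto $a$. Since $\|a\|^2=2\langle a,e\rangle$, we get $u=a/2$. At every level, $u$ has the eigenvalue $(1-\sqrt r)/2$ once, and all its other eigenvalues are $1/2$.

In both examples, the first feasibility step of [6] satisfies $d_x^f+d_s^f=-\theta e$ and equals $(-\theta e,0)$. For every $\theta<1$ it lands exactly on $z(1-\theta)$. One iteration with that step therefore reaches any accuracy.

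The next example pushes the path toward a curved boundary by many identical coordinates, in the spirit of the redundant constraints of [3].

**Example 3.11.** Suppose that $\mathcal K$ is not the orthant, and take $k$ as in (1). Put
$$e'=c_3+\dots+c_r,\qquad \rho=\sqrt{(r-2)/2},\qquad \mathcal N=\operatorname{span}\{c_1,\ e'+\rho k\},\qquad x^*=s^*=0 .$$
Since $\|k\|^2=2$, both $c_2$ and $e'-\rho k$ belong to $\mathcal N^\perp$. With $t=\sqrt\nu$ and $\beta=1+\rho^2(1-t)^2$, the center is
$$x(\nu)=\beta c_1+t^2c_2+\rho t(1-t)k+te',$$
$$s(\nu)=t^2c_1+\beta c_2-\rho t(1-t)k+te' .$$
Indeed, $x(\nu)-\nu e\in\mathcal N$ and $s(\nu)-\nu e\in\mathcal N^\perp$. The two $2\times2$ blocks are positive definite, are adjugates of each other, and have determinant $\nu$.

Using the same two inclusions in (14) gives $u=(I-\Pi)e-\Pi e=-g$. Hence $\|u\|^2=r$ and $u=h=2G\dot x-e$. The last expression vanishes outside the $2\times2$ block. Its trace on the block is zero, because the determinant there is $\nu$. So the nonzero eigenvalues of $u$ are $\pm\sqrt{r/2}$ for $\nu<1$, and by continuity also for $\nu=1$.

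**Example 3.12.** Given $L$, put $\theta=1-\exp(-L)$. Let $\mathcal N=\{0\}$, $x^*=(1+\theta^{-1/2})e$ and $s^*=0$. The first feasibility step gives
$$x^f=(1+\sqrt\theta)e,\qquad s^f=(1-\sqrt\theta)e .$$
This is the center of level $1-\theta$, so the run ends after one main iteration. As $L\to\infty$, we have $x^*+s^*\to2e$.

### 3.6. Complexity

In the following theorems, $r_0$, $\tau_0$ and $C$ are positive constants depending only on $\omega$. We begin with the best case.

**Theorem 3.13.** Let $1\le\omega<2$, let $\mathcal K$ have rank $r\ge r_0$, and let $0<\tau\le1/\sqrt2$ and $L>0$.

(i) On every problem satisfying (2), every run of Algorithm 1 takes at least
$$\big(\sqrt{r/2}-C\big)L-C$$
main iterations.

(ii) On Example 3.9, some run takes at most $(\sqrt{r/2}+C)L+1$ main iterations.

(iii) If $\omega$ in (2) is replaced by any number greater than $2$, then for every sufficiently large $L$ some problem satisfying (2) has a run with one main iteration.

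*Proof.* (i) By Corollary 3.4, $\theta_j\le B/\sqrt r\le1/2$, so $-\log(1-\theta_j)\le\theta_j+\theta_j^2$. Using (12) and Lemma 3.5, we get
$$rL\le\sum_{j=1}^N(r\theta_j+r\theta_j^2)\le N\big(\sqrt{2r}+O(1)\big)+O(\sqrt r).$$
Solving for $N$ gives the bound.

(ii) Center until the proximity is at most $\min\{\tau,r^{-1/2}\}$. As $u=e$, Lemma 3.8 gives $4\delta(z^f)^2=r\theta^2+O(r^{-1/2})$ whenever $r\theta^2\le2$. So a fixed $\theta$ with $r\theta^2=2-O(r^{-1/2})$ is always admissible, and $N\le L/\theta+1$.

(iii) This is Example 3.12. □

For the worst case, define
$$\gamma=\begin{cases}\sqrt{(3+\sqrt3)/8}=0.769\ldots&\text{if $\mathcal K$ is the orthant,}\\[2pt] 1&\text{otherwise.}\end{cases}$$

**Theorem 3.14.** Let $1\le\omega<2$, let $\mathcal K$ have rank $r\ge r_0$, and let $0<\tau\le\tau_0$ and $L>0$. Put $\eta=\tau+r^{-1/2}$.

(i) There is a number $\theta_*$, independent of the problem and of $L$, with the following property. Use $\theta_*$ whenever it is admissible, and $1/(10r)$ otherwise. On every problem satisfying (2), this rule gives a run with at most
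$$(\gamma+C\eta)\sqrt r\,L+C_{\mathcal K}$$
main iterations, where $C_{\mathcal K}$ depends only on $\mathcal K$.

(ii) There is a problem over $\mathcal K$, independent of $L$ and satisfying (2) with $\omega=1$, on which every run takes at least $(\gamma-C\eta)\sqrt r\,L$ main iterations.

*Proof.* Write $\kappa=r\theta^2$, and define
$$\Phi(\kappa)=\begin{cases}\kappa+f(\sqrt\kappa/2)=\kappa+\dfrac{\kappa^2}{16-4\kappa}\quad(\kappa<4)&\text{for the orthant,}\\[8pt] \kappa+2f(\sqrt{\kappa/2})=\dfrac{2\kappa}{2-\kappa}\quad(\kappa<2)&\text{otherwise.}\end{cases}$$
Then $\Phi'\ge1$. The solution of $\Phi(\kappa)=2$ is $4-4/\sqrt3$ in the first case and $1$ in the second. In both cases it equals $\gamma^{-2}$.

(i) For $\theta=1/(10r)$, (15) gives $\theta\|u\|\le0.3$. By (18), this value is always admissible.

Now let the level be regular and let $\kappa\le\gamma^{-2}$. We claim that
$$4\delta(z^f)^2\le\Phi(\kappa)+C_3\eta \tag{20}$$
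for a constant $C_3$. We use the inequality
$$\sum_if(t_i)\le\frac{\max_it_i^2}{1-\max_it_i^2}\sum_it_i^2\qquad(|t_i|<1). \tag{21}$$

If $\mathcal K$ is not the orthant, take $t_i=\theta\lambda_i(u)$. By (17), $\sum_it_i^2\le\kappa+O(r^{-1})$ and $\max_it_i^2\le\kappa/2+O(r^{-1/2})$. So Lemma 3.8(i) applies, and (21) gives (20).

For the orthant, take $t_i=\theta|g_i|/2$, so that $\sum_it_i^2=\kappa/4$. Since $u=(h-g)/2$ and $\|h\|_\infty\le2$, we have $\theta|u_i|\le t_i+\theta\le0.9$. As $f'(t)=O(t^2)$ on $[0,0.9]$,
$$\sum_if(\theta u_i)\le\sum_if(t_i)+O\Big(\theta\sum_i(t_i+\theta)^2\Big)\le f(\sqrt\kappa/2)+O(\theta).$$
Again (20) follows from Lemma 3.8(i).

Define $\theta_*$ by $r\theta_*^2=\gamma^{-2}-C_3\eta$. By (20), it is admissible at every regular level. It is used at most
$$L/\theta_*+1=(\gamma+O(\eta))\sqrt rL+1$$
times. Every other iteration starts at a level that is not regular, and it increases $\log(1/\nu)$ by at least $1/(10r)$. By Lemma 3.7, the number of these iterations is bounded in terms of $\mathcal K$.

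(ii) Take Example 3.10 for the orthant and Example 3.11 otherwise. In both, $\|u\|\le\sqrt r$. By Corollary 3.4 and Lemma 3.8, formula (18) holds in every iteration of every run. Inserting the eigenvalues of $u$ gives
$$2\ge4\delta(z^f)^2=\Phi(\kappa)+O(\eta).$$
Hence $\kappa\le\gamma^{-2}+O(\eta)$. Each iteration therefore increases $\log(1/\nu)$ by at most $\theta+\theta^2\le(\gamma^{-1}+O(\eta))/\sqrt r$. □

The feasibility step is linear in $\theta$, so both trial values in Theorem 3.14(i) use one solution of the feasibility system. By Lemma 2.3, $\lceil\log_2\log_2\tau^{-2}\rceil$ centering steps per main iteration suffice.

## 4. CONCLUSIONS

Under the starting assumption and proximity test of [8], and for large rank, no choice of updates reduces the factor $6.04r$ below $\sqrt{r/2}-O(1)$ on any problem. The cause is that the step $d_x^f+d_s^f=0$ cannot lower the gap as fast as the residuals. This obstruction persists when $\xi$ underestimates the solution by a fixed factor less than $2$, and it can disappear beyond that factor.

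At high accuracy and with centering threshold $r^{-1/2}$, the optimal worst-case factor is $\sqrt{(3+\sqrt3)r/8}+O(1)$ for LO and $\sqrt r+O(1)$ for all other symmetric cones. We have not treated the borderline value $\omega=2$. Nor do we know whether the worst-case constants hold with an additive term $C_{\mathcal K}$ that is polynomial in $r$.
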